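\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbf{Pr}}
\newcommand{\esp}{\mathbf{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Down}{\mathit{Down}}
\newcommand{\upd}{\mathit{upd}}
\newcommand{\halt}{\mathit{halt}}

\title{Divergence Is Undecidable for Random Walks\\ with Affine Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence is a property of infinite Markov chains, due to Finkel, Haddad and Ye, under which
reachability probabilities can be approximated. They proved it decidable for random walks on $\nat$
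with polynomial weights, where it is the complement of decisiveness. We determine for which degrees
these two facts extend to nearest-neighbour walks on $\nat^d$ in all dimensions, the target being the origin.
With constant weights both remain true. With weights of degree one both fail in a fixed (large) dimension,
even if at every state the weights differ by a factor at most $1+\varepsilon$, for any prescribed
$\varepsilon>0$. For such walks divergence is $\Pi^0_2$-hard, already among the transient ones, and
recurrence is $\Pi^0_2$-complete. Moreover one of them reaches the origin with a probability that is not a
computable real, so it is neither decisive nor divergent.
\end{abstract}

\section{Introduction}

\noindent
{\bf Decisiveness and divergence.}
In an effective Markov chain, enumerating paths approximates a reachability probability from below.
Knowing when to stop requires more. \emph{Decisiveness}~\cite{AHM07} is a sufficient condition suited to
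recurrent chains. Finkel, Haddad and Ye~\cite{FHY} proposed \emph{divergence} as a counterpart for transient
chains. See~\cite{BBH24,FFY26} for later work on such approximation schemes.

\smallskip\noindent
{\bf Random walks with polynomial weights.}
In~\cite{FHY} the weight of a transition may depend on the current state. Since arbitrary computable weights
make divergence undecidable, the authors restrict them to polynomials. They then decide divergence for random
walks on $\nat$, by showing that such a walk is divergent exactly when it is transient, that is, when it is not
decisive. (One-dimensional chains with polynomial rates are also classified in~\cite{XHW}.) They conclude by
asking for classes of models in which the two properties are complementary.

The first candidates are the same walks on $\nat^d$. They have no control state and no synchronisation: a step
changes one coordinate by one unit, and every step that stays in $\nat^d$ is allowed. We show that the mildest
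dependence on the state already defeats both decidability and complementarity.

\smallskip\noindent
{\bf Earlier undecidability results.}
Divergence and decisiveness are undecidable for Petri nets with polynomial weights~\cite{FHY,FHYdec}. There the
program is encoded in the arcs of the net. The reduction of~\cite{FHY}, whose target is upward closed, uses weights
of degree four to make the probabilities of wrong transitions tend to $0$. Gamarnik~\cite{Gam02} proved that
stability is undecidable for walks in the orthant whose jumps are prescribed separately on each face; his walks
are deterministic.

The closest result is due to Baeumer and Kresin~\cite{BK26}: the existence of an invariant probability is
undecidable for Hawkes processes with rectified affine intensities. Their model has a continuous state space, and
its dimension grows with the encoded program. In our model there is no rectification in the rates, and the dimension
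is fixed.

\smallskip\noindent
{\bf Our contributions.}
The initial state is a neighbour of the origin and the target is the origin.
\begin{itemize}
\item For constant weights, we observe that in every dimension divergence is decidable and is the complement of
decisiveness (Proposition~\ref{prop:static}).
\item Our main result (Theorem~\ref{thm:main}) concerns affine weights in a fixed dimension, which we do not
try to optimise. It holds even if all transition probabilities are within a factor $1+\varepsilon$ of those
of the simple random walk on $\nat^d$. Divergence is $\Pi^0_2$-hard, even for transient walks, and decisiveness
is $\Pi^0_2$-complete.
\item We construct one such walk whose reachability probability is not computable. Hence no approximation scheme,
whatever property it relies on, covers all affine random walks.
\end{itemize}

\noindent
{\bf Method and sources.}
Up to a change of time the drift of an affine walk is linear, and the only nonlinearity is that a coordinate cannot
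go below $0$. This suffices to build a NOR gate whose output is either null or a pulse of a fixed shape. All pulses
have the same area, so counters can be stored additively, and their errors add up without being amplified.

Several ideas come from earlier work. Driving a continuous simulation by an oscillator goes back to
Branicky~\cite{Bra95}. As in~\cite{BK26}, the scale grows so that the relative noise is summable, and extra coordinates
detect invalid states and stop the growth. Restarting a machine with increasing budgets is a standard device, used for
instance by Korda~\cite{Kor26}. Our clock behaves like an urn with a complex eigenvalue whose real part exceeds half
the leading one~\cite{AK68}, and the proof that it starts is in the spirit of~\cite{Pem90}.

\smallskip\noindent
{\bf Organisation.}
Section~\ref{sec:def} defines the walks, treats constant weights and states the main theorem.
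Section~\ref{sec:reflected} relates affine walks to reflected linear equations.
Section~\ref{sec:circuit} simulates counter machines by such equations, and Section~\ref{sec:affine} proves the
main theorem. Section~\ref{sec:conclusion} lists open questions. One martingale argument is given in the Appendix.

\section{Divergence of multidimensional random walks}
\label{sec:def}

\subsection{Random walks: definitions and properties}

\noindent
{\bf Notations.}
We write $|x|=\sum_i|x_i|$ for a vector, $\mathbf e_i$ for the unit vectors, and $a^+=\max(a,0)$.
The probability of reaching a set $A$ from $s$ is $\prob_s(\mathbf F A)$. A real is \emph{computable} if an
algorithm approximates it to any requested precision.

\begin{definition}[\cite{FHY}]
A Markov chain is \emph{divergent} w.r.t.\ $s_0$ and $A$ if there are computable functions $f_0,f_1$ from its
states to $\real_{\geq0}$ such that for every $0<\theta<1$ and every state $s$:
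(i) $\prob_{s_0}(\mathbf F\{f_0\leq\theta\})\leq\theta$;
(ii) $\prob_s(\mathbf F A)\leq f_1(s)$;
(iii) finitely many states reachable from $s_0$ satisfy $\min(f_0,f_1)\geq\theta$.
\end{definition}

The chain is \emph{decisive} if from $s_0$ it almost surely reaches $A$ or a state from which $A$ is unreachable.

\begin{definition}
A \emph{polynomial random walk} of dimension $d$ is given by $2d$ polynomials $W_i^+,W_i^-$ in $d$ variables, with
coefficients in $\nat$ and positive constant terms. From $x\in\nat^d$ it moves to a neighbour
$x\pm\mathbf e_i\in\nat^d$ with probability proportional to $W_i^\pm(x)$.
The walk is \emph{static} if the weights are constant and \emph{affine} if they have degree at most one.
It is \emph{$\varepsilon$-balanced} if at every state the ratio of any two weights is at most $1+\varepsilon$.
\end{definition}

For $d=1$ these are the polynomial random walks of~\cite{FHY}. From now on $s_0=\mathbf e_1$, $A=\{0\}$ and
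$h(s)=\prob_s(\mathbf F\{0\})$. A walk is irreducible, and every $s\neq0$ can be reached from $s_0$ while avoiding $0$.
So decisiveness, recurrence, $h(s_0)=1$ and $h\equiv1$ are equivalent. We use divergence only through the next lemma.

\begin{lemma}
\label{lem:comp}
Consider a polynomial random walk.
\begin{enumerate}
\item If $h(s_0)$ is computable, then $h(s)$ is computable uniformly in $s$.
\item The walk is divergent if and only if it is transient and $h(s_0)$ is computable.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $s\neq0$. Choose a path from $s_0$ to $s$ that avoids $0$, and let $q>0$ be its probability.
Then $h(s_0)-qh(s)$ is the probability of reaching $0$ without starting by this path. Both this number and $h(s)$
are approximated from below by enumerating paths. Hence $h(s)$ is approximated from both sides.

2. For a divergent walk, Algorithm~1 of~\cite{FHY} approximates $h(s_0)$ to any precision $\theta$. (If $f_0,f_1$ are
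known only through approximations, prune a state once one value is certified below $\theta/2$, and keep it once both
are certified above $\theta/4$.) As observed there, in a recurrent walk (i) and (ii) force $f_0,f_1\geq1$, which
contradicts (iii).

Conversely, let $q_r$ be the probability, from $s_0$, of visiting $0$ after having reached $\{|x|=r\}$. It is an average
of $h$ over this finite set, with coefficients given by a finite linear system. So it is computable by item~1.
By transience $q_r\to0$. Compute $1<r_1<r_2<\cdots$ with $q_{r_j}<4^{-j-1}$. Let $f_0=f_1=1$ on $\{|s|<r_1\}$.
If $r_j\leq|s|<r_{j+1}$, approximate $h(s)$ until one of the following is certified:
\begin{itemize}
\item $h(s)<2^{1-j}$, in which case $f_0(s)=1$ and $f_1(s)=2^{1-j}$;
\item $h(s)>2^{-j}$, in which case $f_0(s)=2^{-j}$ and $f_1(s)=1$.
\end{itemize}
Conditions (ii) and (iii) hold. For a given $j$, a state of the second kind is visited with probability at most
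$2^jq_{r_j}\leq2^{-j-2}$. Summing over the $j$ such that $2^{-j}\leq\theta$ gives (i).
\end{proof}

\subsection{Static weights and affine weights}

\begin{proposition}
\label{prop:static}
A static walk is divergent if $W_i^+>W_i^-$ for some $i$, or if $W_i^+=W_i^-$ for at least three indices $i$.
It is then not decisive. In all other cases it is decisive and not divergent.
\end{proposition}
\begin{proof}
Run the walk in continuous time, with the weights as rates. The coordinates are independent M/M/1 queues. The probability
that queue $i$ is empty at time $t$ tends to a positive limit if $W_i^+<W_i^-$, is $\Theta(t^{-1/2})$ if $W_i^+=W_i^-$, and
decays exponentially otherwise. The probability $P_t(s,0)$ of being at the origin is the product of these quantities.
In the cases listed it is $O(t^{-3/2})$. Then the walk is transient and
$h(s_0)=\int_0^\infty P_t(s_0,0)\,dt\big/\int_0^\infty P_t(0,0)\,dt$ is computable. In the other cases
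$\int_0^\infty P_t(0,0)\,dt=\infty$ and the walk is recurrent. Lemma~\ref{lem:comp} concludes.
\end{proof}

So the degree in the following theorem is the least possible.

\begin{theorem}
\label{thm:main}
There is an integer $d$ such that, for every $\varepsilon>0$, the following holds in the class of
$\varepsilon$-balanced affine random walks of dimension at most $d$.
\begin{enumerate}
\item Divergence is $\Pi^0_2$-hard, hence undecidable, even for transient walks.
\item Decisiveness, or equivalently recurrence, is $\Pi^0_2$-complete.
\item For some walk of the class, $h(s_0)$ is not computable. This walk is neither decisive nor divergent.
\end{enumerate}
\end{theorem}

\noindent
{\bf Observation.}
A polynomial random walk is a probabilistic Petri net with one producing and one consuming transition per place.
So item~1 holds for one fixed net, with the empty marking as target. Only the coefficients of the weights vary.

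\section{Affine walks and reflected linear equations}
\label{sec:reflected}

\subsection{Reflected equations}

All functions of time are right-continuous with left limits. We say that $y\geq0$ has \emph{drift} $f$ and
\emph{noise} $\xi$ if $dy=f\,dt+d\xi+dL$, where $L$ is nondecreasing and $\int y\,dL=0$. This is the one-dimensional
Skorokhod problem~\cite[Section~13.5]{Whi02}. If the drift is $ay+f$ with $a\in\real$, Skorokhod's formula applied to
$e^{-at}y$ gives, for $s\leq t$,
\begin{equation}
\label{eq:sko}
y(t)=\max\Big(e^{a(t-s)}y(s)+J(s,t),\ \sup_{s\leq s'\leq t}J(s',t)\Big),
\qquad J(s',t)=\int_{(s',t]}e^{a(t-\tau)}(f\,d\tau+d\xi).
\end{equation}
In particular, for $a=0$, $|y(t)-y(s)|\leq\sup_{s'}|J(s',t)|$.
A noise is \emph{$\eta$-small} if $|\xi(t')-\xi(t)|\leq\eta e^{-t/2}$ whenever $t\leq t'$.

\begin{lemma}
\label{lem:compare}
Let $y$ have drift $-\beta y+f$ and an $\eta$-small noise. Let $\bar y$ have drift $-\beta\bar y+\bar f$ and no noise.
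If $\beta\geq1$ then, for either choice of sign,
\[
\pm(y-\bar y)(t)\leq e^{-\beta(t-s)}\big(\pm(y-\bar y)(s)\big)^+
+\int_s^te^{-\beta(t-\tau)}\big(\pm(f-\bar f)\big)^+d\tau+3\eta e^{-t/2}.
\]
If $\beta=0$, the same holds with $\eta e^{-s/2}$ as last term.
\end{lemma}
\begin{proof}
Subtract the two instances of~\eqref{eq:sko}. The noise contributes to $J(s',t)$ the amount
\[
e^{-\beta(t-s')}(\xi(t)-\xi(s'))+\int_{s'}^t\beta e^{-\beta(t-\tau)}(\xi(t)-\xi(\tau))\,d\tau .
\]
Its absolute value is at most $(1+\frac{\beta}{\beta-1/2})\eta e^{-t/2}$ if $\beta\geq1$, and at most
$\eta e^{-s/2}$ if $\beta=0$.
\end{proof}

\subsection{The walk of a matrix}

We may assume that $\varepsilon\leq1$ is rational. Let $B$ be a rational $d\times d$ matrix and let
$N\geq3\max|B_{ij}|/\varepsilon$ be a positive integer. The \emph{walk of $B$} has weights
\[
W_i^+(x)=N(1+|x|)+(Bx)_i,\qquad W_i^-(x)=N(1+|x|).
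\]
Up to a common integer factor, these define an $\varepsilon$-balanced affine walk.

We study it in continuous time. Each move is attempted at a rate equal to its weight, and attempts to leave $\nat^d$ have
no effect. The successive states of the resulting process $X$ form the walk. The total upward rate is at most $2dN(1+|X|)$,
so there is no explosion and
\begin{equation}
\label{eq:mean}
\esp(1+|X(t)|)\leq(1+|X(0)|)\,e^{2dNt}.
\end{equation}
Let $M_i$ be the number of upward attempts on coordinate $i$, minus the number of downward attempts, minus
$\int_0^t(BX)_i\,d\tau$. Then $X_i$ has drift $(BX)_i$ and noise $M_i$, where $L$ counts the failed attempts.
The process $M_i$ is a square-integrable martingale whose predictable bracket satisfies
\begin{equation}
\label{eq:bracket}
\langle M_i\rangle(t)\leq3N\,Q(t),\qquad\text{where } Q(t)=\int_0^t(1+|X|)\,d\tau .
\end{equation}

A \emph{fluid path} is a solution $x(t)$ of the same equations without noise. The map~\eqref{eq:sko} with $a=0$ is
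$2$-Lipschitz in $\int f\,d\tau+\xi$ for the uniform norm. So Picard iteration gives a unique fluid path from each point.
For almost all $t$ we have $x_i'=(Bx)_i$ if $x_i>0$, and $x_i'=0\geq(Bx)_i$ if $x_i=0$.

\begin{lemma}
\label{lem:fluid}
For every $T$ there is $C$ with the following property. From any state $x\neq0$, with probability at least $1-C|x|^{-1/3}$,
the process $X$ stays within $C|x|^{2/3}$ of the fluid path during $[0,T]$.
\end{lemma}
\begin{proof}
By \eqref{eq:mean}, \eqref{eq:bracket} and Doob's inequality, $\sup_{t\leq T}|M_i(t)|$ exceeds $|x|^{2/3}$ with probability
$O(|x|^{-1/3})$. Conclude by the Lipschitz property and Gronwall's lemma.
\end{proof}

\section{Counter machines as circuits of pulses}
\label{sec:circuit}

This section is deterministic. It assumes a perfect clock $\cos t$, which Section~\ref{sec:affine} will supply.

\subsection{Counter machines}

A \emph{counter machine} has finitely many counters and labelled instructions of three forms:
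``$c\leftarrow c+m$; {\bf goto} $q'$'' with $m\in\nat$;
``{\bf if} $c=0$ {\bf goto} $q'$ {\bf else} $c\leftarrow c-1$; {\bf goto} $q''$''; and {\bf halt}.
For a configuration $\gamma$, $|\gamma|$ is the sum of the counters. Let $(\mathcal W_\iota)_{\iota\in\nat}$ be a standard
enumeration of the recursively enumerable sets.

\begin{lemma}
\label{lem:machine}
There are machines $\mathcal C_\iota$, which differ only by the constant $m=\iota$ of one instruction, and a computable
sequence of configurations $(\gamma_n)$, such that $\mathcal C_\iota$ halts from $\gamma_n$ if and only if
$n\in\mathcal W_\iota$. If $\mathcal W_\iota=\nat$, then $\mathcal C_\iota$ halts from every configuration.
\end{lemma}
\begin{proof}
Fix a machine $\mathcal U$ that halts on $(\iota,n)$ exactly when $n\in\mathcal W_\iota$. Add counters \emph{input},
\emph{budget} and \emph{timer}, and a scratch counter for copying. The machine $\mathcal C_\iota$ repeats three stages.
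\begin{enumerate}
\item Empty all counters except \emph{input} and \emph{budget}.
\item Increment \emph{budget}, copy it to \emph{timer}, and load $(\iota,\mathit{input})$ into $\mathcal U$.
\item Run $\mathcal U$, decrementing \emph{timer} before each instruction. Halt if $\mathcal U$ halts, and return to
stage~1 when \emph{timer} is found empty.
\end{enumerate}
Each inner loop decrements a counter that it does not increment. So from any configuration the machine halts or reaches the
beginning of stage~1. From there it halts if and only if $\mathit{input}\in\mathcal W_\iota$.
\end{proof}

\subsection{The circuit}

Fix $\iota$ and write $\mathcal C=\mathcal C_\iota$.

\smallskip\noindent
{\bf The controller.}
Its states are the pairs $(q,\mathit{wait})$ and $(q,\mathit{exec})$, where $q$ is a label. They are coded by bit vectors.
In each \emph{cycle} the controller reads one test bit per counter and makes one transition.
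From $(q,\mathit{wait})$ it ignores these bits and goes to $(q,\mathit{exec})$.
From $(q,\mathit{exec})$, with $q$ not halting, it emits a signal $\upd_q$ and goes to $(q',\mathit{wait})$, where $q'$ is the
next label according to the test bits. From $(q,\mathit{exec})$ with $q$ halting, and from any vector that is not a code,
it emits the signal $\halt$ and does not move.

The signal $\upd_q$ stands for $c\leftarrow(c+m_q)^+$, where $c$ is the counter of instruction $q$. Here $m_q=m$ for an addition,
and $m_q=-1$ for a test, whichever branch is taken.

\smallskip\noindent
{\bf The ring.}
We implement the controller by NOR gates placed in layers $0,\dots,P-1$, with $P>16$. A cycle is one turn of this ring.
\begin{itemize}
\item Layer $0$ has one \emph{state gate} per bit of the code, with a single input in layer $P-1$. It also has one
\emph{test gate} per counter $c$, whose inputs are $c$ itself and the gates $\upd_q$ acting on $c$.
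\item Layers $1$ and $2$ each negate the preceding layer, gate by gate. These gates of layer $1$ are called \emph{monitored}.
Let $\nu$ be their number.
\item The remaining layers compute the transition from layer $2$. Layer $P-1$ contains the complement of the next code,
the gates $\upd_q$, and the gate $\halt$. Here a gate may read the two preceding layers, but not layer $1$. A negation that skips
a layer and a double negation deliver both polarities of a bit to the same layer, so any Boolean function can be computed.
\item Finally each layer $j$ receives an extra gate $o_j$, which has no input and feeds no gate.
\end{itemize}
Choose phases $0=\varphi_0<\dots<\varphi_P=2\pi$ with $\varphi_{j+1}-\varphi_j\leq\pi/8$ and with rational sines and cosines.
The \emph{lag} between a gate and one of its input gates is their difference of phase modulo $2\pi$. It lies in $(0,\pi/4]$.

\smallskip\noindent
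{\bf Pulses.}
The function $\frac12(\cos t+\sin t+e^{-t-\pi/2})$ solves $p'=-p+\cos t$ and vanishes, with its derivative, at $-\pi/2$.
Since $(e^tp')'=-e^t\sin t$, it first increases and then decreases on $[-\pi/2,\pi]$. It is positive at $3\pi/4$ and negative at
$\pi$, so its next zero $t_*$ lies in $(3\pi/4,\pi)$.

Let $p$ be this function on $[-\pi/2,t_*]$ and $0$ on $[t_*,3\pi/2]$, extended with period $2\pi$. Then $p$ has drift $-p+\cos t$
and no noise. It is $2$-Lipschitz and $\frac12<\max p<1$. The area of one pulse is $\alpha=1+\sin t_*>1$.
Put $p_j(t)=p(t-\varphi_j)$. Fix a rational $p_*\in(0,\frac1{10}]$ such that $p(t+l)\geq p_*$ for every lag $l$ and every
$t\in[-\pi/2,\pi/2]$.

\smallskip\noindent
{\bf The equations.}
Define rational constants, which do not depend on $\iota$:
\[
\Gamma=\frac2{p_*},\qquad \ell=\Gamma+2,\qquad \delta=\frac{p_*}{10\Gamma},\qquad
H=\frac{8(P+1)}\delta,\qquad \kappa=\frac{24\,\ell\nu H}{p_*}.
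\]
Let $k\geq4\ell/\delta$; in particular $k>6$. The \emph{circuit variables} are the gates, the counters, and one \emph{monitor}
$\hat w$ per monitored gate $w$. There is one more variable, the \emph{alarm} $K$. Their drifts are:
\begin{equation}
\label{eq:circuit}
\begin{array}{ll}
\text{gate $w$ of layer $j$:}& -w+\cos(t-\varphi_j)-\Gamma\cdot(\text{sum of the inputs of }w),\\[2pt]
\text{counter $c$:}& \sum_{q\text{ acting on }c}m_q\,\upd_q,\\[2pt]
\text{monitor $\hat w$:}& \kappa\,(2w-o_1-\hat w),\\[2pt]
\text{alarm $K$:}& kK+F,\quad\text{where } F=H\big(\halt+\sum_{w\text{ monitored}}(w-\hat w)\big)-\sum_jo_j .
\end{array}
\end{equation}
An \emph{$\eta$-solution} is a family of nonnegative functions with these drifts and with $\eta$-small noises, on an interval
$[t_0,t_1)$ with $t_0\geq-1$. When $t_1=\infty$, we say that \emph{the alarm fires} if $\liminf e^{-kt}K(t)>0$.

\subsection{Behaviour of the circuit}

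In cycle $n$, layer $j$ works during $I_{n,j}=2\pi n+\varphi_j+[-3\pi/4,5\pi/4]$. A gate $w$ of this layer
\emph{carries the bit $b$ with error $\epsilon$} if $|w-bp_j|\leq\epsilon$ on $I_{n,j}$. When $\epsilon\leq p_*/2$ the bit is unique.
Input gates are considered in the same cycle, or in the preceding one if $j=0$. Put $\eta_n=\eta e^{-\pi n}$.

Inputs are nonnegative, so Lemma~\ref{lem:compare} gives, for every gate $w$ of layer $j$,
\begin{equation}
\label{eq:upper}
w\leq p_j+O(\eta e^{-t/2}),\qquad o_j=p_j+O(\eta e^{-t/2}).
\end{equation}
The implied constants depend on the initial values. Hence $w=O(\eta_n)$ at the beginning of $I_{n,j}$. Since lags are at most
$\pi/4$, an input gate is also $O(\eta_n)$ on the part of $I_{n,j}$ that lies beyond its own interval.
Comparing $w$ with $0$ and with $p_j$ on $I_{n,j}$ yields two rules.
\begin{description}
\item[(off)] If an input gate carries $1$ with error $p_*/2$, or if an input counter is at least $p_*/2$ on $I_{n,j}$,
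then $w$ carries $0$ with error $O(\eta_n)$. Indeed $\Gamma$ times this input is at least $1$ wherever $\cos(t-\varphi_j)>0$.
\item[(on)] If all input gates carry $0$, and their errors and the input counter (if any) sum to at most $\epsilon$ on $I_{n,j}$,
then $w$ carries $1$ with error $\Gamma\epsilon+O(\eta_n)$.
\end{description}
The error in the conclusion of (off) does not depend on the errors of the inputs. This is why errors do not grow along the ring.

We first show that the monitors detect signals that are not bits.

\begin{lemma}
\label{lem:alarm}
In an $\eta$-solution on $[t_0,\infty)$, the alarm fires in each of the following cases:
\begin{itemize}
\item some monitored gate $w$ satisfies $\min(w,p_1-w)\geq\delta$ at arbitrarily large times;
\item the gate $\halt$ carries $1$ with error $p_*/2$ in infinitely many cycles.
\end{itemize}
\end{lemma}
\begin{proof}
By~\eqref{eq:upper} all gates are eventually at most $1$, so the monitors are bounded. The drift of a monitored gate $w$ is eventually
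at most $\ell$ in absolute value. Thus $|w(t')-w(t)|\leq\ell|t'-t|+o(1)$ as $\min(t,t')\to\infty$, and $f=2w-o_1$ satisfies the same
bound with $3\ell$.

Fix a large $t$. The constant function $\bar y=f(t)^+$ has drift $\kappa(f(t)-\bar y)$. Lemma~\ref{lem:compare} on $[t/2,t]$ gives
$|\hat w(t)-f(t)^+|\leq3\ell/\kappa+o(1)$. Now $w-(2w-p_1)^+=\min(w,p_1-w)$ and $3\ell\nu H/\kappa=p_*/8$. Hence
\[
F\geq H\Big(\halt+\sum_{w\text{ monitored}}\min(w,p_1-w)\Big)-P-p_*/8-o(1).
\]
Every term in the parentheses is at least $-o(1)$, so eventually $F\geq-(P+1)$.

As $1/k\leq\delta/(4\ell)$, in both cases of the lemma there are arbitrarily large $t$ such that one of these terms is at least
$\delta/2-o(1)$ throughout $[t,t+1/k]$. On this interval $F\geq2(P+1)$. By~\eqref{eq:sko}, for all $t'\geq t+1/k$,
\[
e^{-k(t'-t)}K(t')\geq\frac{(P+1)(2-3/e)}k-\eta e^{-t/2}.
\]
The right-hand side is positive when $t$ is large.
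\end{proof}

The next proposition makes no assumption on the initial values.

\begin{proposition}
\label{prop:all}
If $\mathcal C$ halts from every configuration, then for every $\eta>0$ the alarm fires in every $\eta$-solution on $[t_0,\infty)$.
\end{proposition}
\begin{proof}
Suppose that it does not fire. All the claims below concern large $n$.

\smallskip\noindent
$\bullet$ \emph{Gates carry bits.}
Let $w$ be monitored. By Lemma~\ref{lem:alarm}, $\min(w,p_1-w)<\delta$ on $I_{n,1}$. The part of $I_{n,1}$ where $p_1>3\delta$ is an
interval, and $|w-p_1/2|>\delta/2$ there. The jumps of $w$ tend to $0$, so $w-p_1/2$ has a constant sign on this interval.
Elsewhere $w\leq4\delta$ by~\eqref{eq:upper}. Hence $w$ carries a bit with error $4\delta$.

By the rules, the next gate in layer $2$ carries the opposite bit: either $0$ with error $O(\eta_n)$, or $1$ with error
$4\Gamma\delta+o(1)\leq p_*/2$. Applying the rules layer by layer, all later gates of cycle $n$ carry their Boolean values with error
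$O(\eta_n)$. So do the state gates of cycle $n+1$ and their negations in layer $1$. Thus the successive codes follow the controller,
for some sequence of test bits. By Lemma~\ref{lem:alarm} the signal $\halt$ is not emitted. So the codes are valid, and
$\mathit{wait}$ and $\mathit{exec}$ alternate.

\smallskip\noindent
$\bullet$ \emph{The test bits are eventually correct.}
Let $c_n$ be the value of a counter $c$ at the beginning of $I_{n,0}$. On this interval the gates $\upd_q$ equal their pulses of cycle
$n-1$ up to $O(\eta_n)$, and these pulses are entirely contained in it. By Lemma~\ref{lem:compare},
\[
c_{n+1}=(c_n+\alpha\, m^{(n)})^++O(\eta_n),
\]
where $m^{(n)}=m_q$ if some $\upd_q$ acting on $c$ was emitted in cycle $n-1$, and $m^{(n)}=0$ otherwise.
In an $\mathit{exec}$ cycle no update is under way, so $c=c_n+O(\eta_n)$ throughout $I_{n,0}$. The test gate then carries $0$ if
$c_n\geq1$, and it carries $1$ with error $p_*/2$ if $c_n\leq\delta$.

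Call $n$ a \emph{reset} if $c_n+\alpha m^{(n)}<0$. As $\sum\eta_n<\infty$, the sequence $c_n/\alpha$ converges modulo $1$, and its limit
is $0$ if there are infinitely many resets.

If the limit is $0$, take the integer nearest to $c_n/\alpha$ as the value of the counter. It is updated and tested correctly.
If the limit is not $0$, take $\lceil c_n/\alpha\rceil$. There are eventually no resets, so this integer is updated correctly.
Every test of $c$ is followed by a decrement, so it takes place with $c_n\geq\alpha-o(1)\geq1$ and correctly answers ``nonzero''.

\smallskip
Hence from some cycle on the controller follows an infinite run of $\mathcal C$, a contradiction.
\end{proof}

We now consider solutions with well-chosen initial values. Given a configuration $\gamma$ with label $q$, start the Boolean ring in cycle $-1$,
in state $(q,\mathit{wait})$ and with the counters of $\gamma$. This assigns a bit $b$ to each gate in each cycle $n\geq-1$.
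The \emph{ideal trajectory} $\bar x_\gamma$ is defined on $[-1,\infty)$ as follows.
A gate equals $bp_j$ on $I_{n,j}$. A counter starts at $\alpha$ times its value in $\gamma$ and follows~\eqref{eq:circuit} without noise.
A monitor equals its gate, and the alarm is $0$. This trajectory is Lipschitz, with a constant independent of $\gamma$.

\begin{proposition}
\label{prop:ideal}
There are $\eta_*>0$ and $C$, independent of $\gamma$, with the following property. Let $0<\eta\leq\eta_*$ and $|t_0|\leq1$.
Consider an $\eta$-solution on $[t_0,t_1)$ each of whose variables starts within $\eta$ of its value in $\bar x_\gamma(t_0)$. Then:
\begin{enumerate}
\item the circuit variables are at most $C(2+|\gamma|+t)$;
\item if $\mathcal C$ does not halt from $\gamma$, then $K\leq3\eta$ throughout;
\item if $\mathcal C$ halts from $\gamma$ and $t_1=\infty$, then the alarm fires.
\end{enumerate}
\end{proposition}
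\begin{proof}
The constants in~\eqref{eq:upper} and in the rules are now independent of $\gamma$ and of the solution. By the hypothesis on the initial
values, the rules also apply to intervals truncated to $[t_0,t_1)$. We show by induction on $(n,j)$ that the gates carry their ideal bits,
with the following bounds:
\begin{itemize}
\item[(a)] a gate whose bit is $0$ has error $C_1\eta_n$;
\item[(b)] a gate whose bit is $1$, other than a test gate, has error $C_2\eta_n$;
\item[(c)] the counters are within $C_3\eta$ of their ideal values until the end of $I_{n,0}$;
\item[(d)] a test gate whose bit is $1$ has error $C_4\eta$.
\end{itemize}
The constant $C_1$ is that of (off). Item (b) follows from (a) by (on). Item (c) follows from Lemma~\ref{lem:compare} with $\beta=0$,
using~\eqref{eq:upper}, the bounds (a) and (b) for the gates $\upd_q$ in the cycles before $n$, and $\sum\eta_n=O(\eta)$.
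Item (d) follows from (a) and (c) by (on). Thus $C_1,\dots,C_4$ are fixed in this order. Finally (a) follows from (off) once the errors in
(b), (c) and (d) are at most $p_*/2$, which holds for small $\eta_*$.

Let $\bar w$ be the ideal value of a monitored gate. The function $2\bar w-p_1=\pm p_1$ is $2$-Lipschitz and its positive part is $\bar w$.
Comparing $\hat w$ on $[t_0,t]$ with the constant $\bar w(t)$ gives $|\hat w(t)-\bar w(t)|\leq4/\kappa+O(\eta)$. This completes item~1.

If $\mathcal C$ does not halt, then $\halt=O(\eta)$. Since $\sum_jp_j\geq p_*$, we get
$F\leq4\nu H/\kappa-p_*+O(\eta)\leq-p_*/2$. The drift of $K$ is therefore nonpositive until $K$ first exceeds $p_*/(2k)$.
By~\eqref{eq:sko}, $K\leq3\eta$ up to and including that time. So there is no such time if $3\eta_*<p_*/(2k)$, which gives item~2.
Item~3 follows from (b) and Lemma~\ref{lem:alarm}.
\end{proof}

\section{Divergence of affine random walks}
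\label{sec:affine}

\subsection{The construction}

The coordinates are the circuit variables, the alarm $K$, three \emph{clock} coordinates $r_0,r_1,r_2$, a \emph{drain} $D$ and an
\emph{exit} $G$. Their number $d$ does not depend on $\iota$ or $\varepsilon$. Let $\Lambda$ be the sum of the circuit variables, and put
\[
S=r_0+r_1+r_2+\Lambda,\qquad Y=S+K+D,\qquad \sigma=12r_0+2r_1+2r_2+\Lambda,
\]
\[
u=r_1-r_0,\qquad v=r_2-r_0,\qquad z=u+\im v .
\]
The matrix $B$ is defined by
\begin{align*}
(Bx)_{r_0}&=\sigma-\mu D, & (Bx)_y&=10y+f_y-\mu D,\\
(Bx)_{r_1}&=\sigma+10u-v-\mu D, & (Bx)_D&=K-S-D,\\
(Bx)_{r_2}&=\sigma+u+10v-\mu D, & (Bx)_G&=gG-Y.
\end{align*}
Here $y$ is a circuit variable or $K$, and $f_y$ is its drift in~\eqref{eq:circuit} with $\cos(t-\varphi_j)$ replaced by
$u\cos\varphi_j+v\sin\varphi_j$. The remaining constants are computed from $\iota$ in the following order.
\begin{itemize}
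\item $a_1$ is an integer such that $|F|+\sum_y|(Bx)_y+\mu D|\leq a_1S$ for all $x\geq0$, where the sum is over the clock and circuit
coordinates. The left-hand side involves neither $k$ nor $\mu$.
\item $k=\max(a_1,\lceil4\ell/\delta\rceil)$, $a_2=10+k+a_1$ and $\mu=(a_2+1)^3$.
\item $a_3$ is an integer such that $\sum_{y\neq G}|(Bx)_y|\leq a_3Y$ for all $x\geq0$, and $g=a_3+3$.
\end{itemize}
Let $\mathcal M_\iota$ be the walk of $B$. Let $\mathcal M'_\iota$ be the walk of the matrix obtained by deleting the coordinate $G$.
The results of Sections~\ref{sec:cones} and~\ref{sec:simulation} hold for both walks; for $\mathcal M'_\iota$, read $G=0$.

\smallskip\noindent
{\bf Interpretation.}
The clock block has eigenvalues $16$ and $10\pm\im$. In a normal run the state therefore grows like $e^{16t}$, and the noise roughly like
$e^{8t}$. The circuit works at scale $e^{10t}$, so its relative noise decays exponentially. If the alarm fires, $K$ overtakes $S$ and feeds
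the drain, which empties the other coordinates and then decays. The exit only serves to make $\mathcal M_\iota$ transient.

\smallskip
We record three facts. First, expanding the clock rows shows that
\begin{equation}
\label{eq:clocklower}
(Bx)_{r_i}\geq\max(S,12r_i)-\mu D\qquad(i=0,1,2).
\end{equation}
Second, while $r_0,r_1,r_2$ are positive,
\begin{equation}
\label{eq:clock}
dz=(10+\im)z\,dt+dM_z,\qquad dr_0=(16r_0+2u+2v+\Lambda-\mu D)\,dt+dM_{r_0},
\end{equation}
where $M_z=M_{r_1}-M_{r_0}+\im(M_{r_2}-M_{r_0})$. The third fact links the walk to Section~\ref{sec:circuit}.

\begin{lemma}
\label{lem:normalise}
Let $Z\neq0$ be a complex number with argument $\psi\in(-\pi,\pi]$. Suppose that along some path of $X$, on a time interval starting at or
after $-1-\psi$, the quantities $|M_i|$, $D$ and $|z-Ze^{(10+\im)t}|$ are at most $\lambda e^{19t/2}$. Then the functions
$\tilde y(t+\psi)=e^{-10t}X_y(t)/|Z|$, for $y$ a circuit variable or $K$, form a $(C\lambda/|Z|)$-solution. The constant $C$ depends only on $B$.
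\end{lemma}
\begin{proof}
The factor $e^{-10t}$ removes the term $10y$ from the drift and preserves the condition $\int y\,dL=0$. Also
$u\cos\varphi_j+v\sin\varphi_j=\mathrm{Re}(ze^{-\im\varphi_j})$ differs from $|Z|e^{10t}\cos(t+\psi-\varphi_j)$ by at most $\lambda e^{19t/2}$.
Put this difference, the term $-\mu D$ and the martingale in the noise. Each is integrated against $e^{-10t}/|Z|$, the martingale by parts,
and this gives the bound.
\end{proof}

\subsection{Escape and collapse}
\label{sec:cones}

Define three sets of states:
\[
\Up=\{G\geq Y\},\qquad
\Down=\{G<Y\}\cap\big(\{K\geq S\}\cup\{D\geq K+S\}\big),\qquad
\Down_0=\Down\cap\{4gG\leq Y\}.
\]

\begin{lemma}
\label{lem:cones}
There are constants $C$ and $\theta_0>0$ and a finite set $\Phi$ such that:
\begin{enumerate}
\item $h(x)\leq C|x|^{-1/3}$ for all $x\in\Up\setminus\{0\}$;
\item from any state of $\Down$, the walk reaches $\Phi\cup\Up$ with probability at least $\frac12$;
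\item $h\geq\theta_0$ on $\Down_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Along a fluid path, $|Y'|\leq a_3Y$.

\smallskip\noindent
$\bullet$ \emph{Escape.}
In $\Up$ we have $G'\geq(a_3+2)G$. So a fluid path starting in $\Up$ stays there, and $G(1)\geq e^2\max(G(0),Y(1))$.
Start the walk in $\Up$ with a large value $G=R$. By Lemma~\ref{lem:fluid}, with probability $1-O(R^{-1/3})$ it avoids $0$ during $[0,1]$ and is
then in $\Up$ with $G\geq2R$. Iterating gives item~1.

\smallskip\noindent
$\bullet$ \emph{Fluid paths from $\Down$ reach $\{K=S=0\}$ in bounded time.}
We use repeatedly that every positive clock, circuit or alarm coordinate receives the term $-\mu D$.

Assume first that $K\geq S$ initially. Whenever $S>0$ we have
\[
(K-S)'\geq(10+k)K-a_1S\geq10K+a_1(K-S).
\]
By Gronwall's lemma the inequality $K\geq S$ is preserved. As long as $K>0$, put $\beta=(K-S)/K$ and $\omega=D/K$, and note that
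$K'\leq a_2K-\mu D$. Where $\beta<1$ we get $\beta'\geq1-a_2\beta$, so $\beta\geq1/(2a_2)$ from time $1$ on. From then on,
\[
\omega'\geq\frac1{2a_2}-(a_2+1)\omega+\mu\omega^2\geq\frac1{4a_2}+\omega^2 .
\]
This forces $\omega$ to blow up within time $\pi\sqrt{a_2}$. So $K$ vanishes by time $1+\pi\sqrt{a_2}$, and $S$ vanishes with it.

Assume now that $D\geq K+S$ initially. While $0<K+S\leq2D$ we have $(K+S)'\leq(2a_2-\mu)D\leq-4D$ and $D'\geq-3D$. So $D\geq K+S$ is preserved,
and then $D'\geq-2D$. Since $4\int_0^1e^{-2t}dt>1$, the sum $K+S$ vanishes by time $1$.

In both cases $K$ and $S$ then remain null, and $D'=-D$. Hence there is $T\geq1$ such that every fluid path from $\Down$ satisfies
\[
K(T)=S(T)=0,\qquad e^{-a_3T}Y(0)\leq D(T)\leq Y(0)/4 .
\]
From $\Down_0$ we also have $G(T)=0$, because $(G/Y)'\leq(g+a_3)G/Y-1\leq-\frac12$ whenever $0<G/Y\leq1/(4g)$.

\smallskip\noindent
$\bullet$ \emph{Collapse.}
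Start the walk in $\Down$ with a large value $Y=R$. By Lemma~\ref{lem:fluid}, with probability $1-O(R^{-1/3})$ it is at time $T$ in
$\Down\cup\Up$ with $Y\leq R/2$, and even in $\Down_0$ if it started there. Repeat this until the walk is in $\Up$ or $Y\leq R_0$.
As $Y$ is at least halved in each successful round, the total probability of failure is $O(R_0^{-1/3})$. This is at most $\frac12$ for large $R_0$.
Items~2 and~3 follow, with $\Phi=\{|x|\leq2R_0\}$ and $\theta_0=\frac12\min_\Phi h$.
\end{proof}

\subsection{The walk simulates the machine}
\label{sec:simulation}

\begin{proposition}
\label{prop:designed}
There is a computable map $\gamma\mapsto s_\gamma$ from configurations to states such that $h(s_\gamma)\geq\theta_0/2$ if $\mathcal C$ halts
from $\gamma$, and $h(s_\gamma)\leq\theta_0/4$ otherwise.
\end{proposition}
\begin{proof}
Let $\rho_0$ be a large integer, $\rho=\rho_0(1+|\gamma|)^5$ and $R=\rho(1+|\gamma|)$. Then
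\begin{equation}
\label{eq:scale}
(1+|\gamma|)R^{2/3}/\rho=\rho_0^{-1/3}.
\end{equation}
In $s_\gamma$ we set $r_0=r_2=\rho$, $r_1=2\rho$ and $K=D=G=0$. The circuit variables are integers within $1$ of their values in
$\rho\,\bar x_\gamma(0)$. In this proof the implied constants depend neither on $\gamma$ nor on $\rho_0$.

Let $\tau_1$ be the first time at which some $|M_i(t)|$ exceeds $R^{2/3}e^{9t}$. Let $\tau_2$ be the first time at which $K\geq S$, and
$\tau=\min(\tau_1,\tau_2)$. On $[0,\tau)$ the following holds along every path.
\begin{itemize}
\item The drift of $D$ is nonpositive, so $D\leq2R^{2/3}e^{9t}$ by~\eqref{eq:sko}.
\item By~\eqref{eq:clocklower}, $r_i\geq e^{12t}(\rho-O(R^{2/3}))\geq\rho e^{12t}/2$. So~\eqref{eq:clock} applies.
\item The drift of $G$ is nonpositive until $G$ first exceeds $\rho e^{12t}/(2g)$. Up to and including that time,
$G\leq2R^{2/3}e^{9t}$, which is smaller. So this bound on $G$ holds throughout.
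\item By~\eqref{eq:clock}, $e^{-(10+\im)t}z(t)$ has a limit $Z=\rho+O(R^{2/3})$ as $t\uparrow\tau$, and
$z-Ze^{(10+\im)t}=O(R^{2/3}e^{9t})$.
\end{itemize}
Apply Lemma~\ref{lem:normalise}. Both $\psi$ and $|Z|/\rho-1$ are $O(R^{2/3}/\rho)$. By~\eqref{eq:scale} we obtain an $\eta$-solution that starts at
time $\psi$ within $\eta$ of $\bar x_\gamma(\psi)$, with $\eta=O(\rho_0^{-1/3})$. So Proposition~\ref{prop:ideal} applies.
Its first item and~\eqref{eq:clock} give $S=O(Re^{16t})$, and hence $|X|=O(Re^{16t})$ on $[0,\tau)$.

The martingales $M_i$ stopped at $\tau$ therefore have brackets $O(Re^{16t})$. By Doob's inequality, the probability that
$\tau=\tau_1\in[n,n+1)$ is $O(R^{-1/3}e^{-2n})$. So, outside an event of probability $O(\rho_0^{-1/3})$, either $\tau=\infty$ or $\tau_2<\tau_1$.

If $\mathcal C$ does not halt, then $K\leq3\eta|Z|e^{10t}$ and $S\geq\rho e^{12t}$ on $[0,\tau)$. One step cannot close this gap, so
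$\tau_2<\tau_1$ is impossible. When $\tau=\infty$ the origin is never visited. Hence $h(s_\gamma)=O(\rho_0^{-1/3})$.

If $\mathcal C$ halts, then $\tau=\infty$ is impossible: the alarm would fire, and $K$ would grow like $e^{(10+k)t}$ while $K<S=O(e^{16t})$.
When $\tau_2<\tau_1$, the bounds on $G$ and $r_i$ give $X(\tau_2)\in\Down_0$. Hence $h(s_\gamma)\geq(1-O(\rho_0^{-1/3}))\theta_0$.
It remains to fix $\rho_0$ large enough.
\end{proof}

The walk visits every state with positive probability, so we must also control the runs that start far from any encoding. The next lemma, proved in the
Appendix, shows that along such a run the noise eventually starts the clock.

\begin{lemma}
\label{lem:clockstarts}
Let $\mathcal E$ be the event that $|X(t)|\to\infty$ and that $X(t)\notin\Up\cup\Down$ for all large $t$. From any initial state, the following holds almost
surely on $\mathcal E$. We have $|X|=O(e^{16t})$, and there is a complex number $Z\neq0$ such that all the $M_i$, $D$ and $z-Ze^{(10+\im)t}$ are $O(e^{19t/2})$.
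\end{lemma}

\begin{proposition}
\label{prop:global}
Assume that $\mathcal C$ halts from every configuration. Then for every $n$, and from every state, the walk almost surely reaches
$A_n=\{0\}\cup\{x\in\Up\mid|x|\geq n\}$.
\end{proposition}
\begin{proof}
The probability of reaching $A_n$ is bounded away from $0$ on every finite set, by irreducibility. So it is bounded away from $0$ on $\Up$, and then on
$\Down$ by Lemma~\ref{lem:cones}. By L\'evy's zero-one law, almost every path that avoids $A_n$ eventually leaves each of these sets for ever. Such a path
belongs to $\mathcal E$.

Almost surely on $\mathcal E$, Lemmas~\ref{lem:clockstarts} and~\ref{lem:normalise} provide an $\eta$-solution on an unbounded interval, for some $\eta$.
By Proposition~\ref{prop:all} its alarm fires, that is, $\liminf e^{-(10+k)t}X_K(t)>0$. Since $k>6$, this contradicts $|X|=O(e^{16t})$.
So $\mathcal E$ has probability $0$.
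\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The walks $\mathcal M_\iota$ and $\mathcal M'_\iota$ are affine and $\varepsilon$-balanced. They have dimensions $d$ and $d-1$, and they are computable
from $\iota$. We use the $\Pi^0_2$-completeness of $\{\iota\mid\mathcal W_\iota=\nat\}$ and of $\{\iota\mid\mathcal W_\iota\text{ is infinite}\}$~\cite{Soa87}.
Let $\mathcal H$ be the halting set. By item~1 of Lemma~\ref{lem:cones}, every $\mathcal M_\iota$ is transient.

\smallskip\noindent
$\bullet$ \emph{If $\mathcal W_\iota=\nat$, then $\mathcal M_\iota$ is divergent.}
By Lemma~\ref{lem:machine} and Proposition~\ref{prop:global}, we can enumerate the paths from $s_0$, stopped in $A_n$, until their total probability
exceeds $1-1/n$. Let $q$ be the probability of the enumerated paths that end in $0$. Then $q\leq h(s_0)\leq q+1/n+Cn^{-1/3}$.
So $h(s_0)$ is computable, and Lemma~\ref{lem:comp} applies.

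\smallskip\noindent
$\bullet$ \emph{If $\mathcal W_\iota$ is undecidable, then $h(s_0)$ is not computable in $\mathcal M_\iota$.}
Otherwise Lemma~\ref{lem:comp} would let us approximate $h(s_{\gamma_n})$ uniformly in $n$. By Proposition~\ref{prop:designed} this would decide
$\mathcal W_\iota$. So $\mathcal M_\iota$ is not divergent, and being transient it is not decisive. Taking $\mathcal W_\iota=\mathcal H$ proves item~3.

\smallskip
For item~1, compute from $\iota$ an index $\iota'$ of the set $\mathcal H\cup\{n\mid\mathcal W_\iota\text{ has at least $n$ elements}\}$.
This set is $\nat$ if $\mathcal W_\iota$ is infinite, and it is a finite variant of $\mathcal H$ otherwise. So $\mathcal M_{\iota'}$ is divergent if and only if
$\mathcal W_\iota$ is infinite.

For item~2, consider $\mathcal M'_\iota$, in which $A_n=\{0\}$. If $\mathcal W_\iota=\nat$, it is recurrent by Proposition~\ref{prop:global}.
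Otherwise Proposition~\ref{prop:designed} gives a state with $h<1$, so it is transient. Finally $h(s_0)=1$ is a $\Pi^0_2$ condition: for every $n$ there is
a number of steps within which $0$ is reached with probability greater than $1-1/n$.
\end{proof}

\section{Conclusion and perspectives}
\label{sec:conclusion}

For polynomial random walks, divergence is decidable and complementary to decisiveness in dimension one~\cite{FHY} and in degree zero.
We have shown that both properties fail in degree one and in a fixed dimension. They cannot be restored by requiring the transition probabilities to be close to uniform.

Our dimension is the size of a circuit for a universal machine, and we do not know the least dimension in which affine walks become undecidable.
We also leave open the exact complexity of divergence for affine walks: we proved $\Pi^0_2$-hardness, while Lemma~\ref{lem:comp} gives a $\Sigma^0_3$ upper bound.
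Finally, our gates rely on negative off-diagonal entries of $B$. Conditions on the signs of these entries are therefore a natural place to look for
multidimensional classes in which decisiveness and divergence are complementary.

\appendix
\section{Appendix}

We prove Lemma~\ref{lem:clockstarts}. The tool is the following form of the strong law of large numbers.

\begin{lemma}[\cite{Lip80}]
\label{lem:slln}
Let $m$ be a locally square-integrable martingale with a continuous predictable bracket, and let $\theta>\frac12$.
Then almost surely $m(t)=O\big((1+\langle m\rangle(t))^\theta\big)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:clockstarts}]
All statements hold almost surely on $\mathcal E$, and the constants may depend on the path. For large $t$ we have $K<S$, $D<K+S$ and $G<Y$, so
$1+|X|\leq8S$. Since $|X|\to\infty$, we have $t=o(Q)$. By~\eqref{eq:bracket} and Lemma~\ref{lem:slln}, $M_i=O(Q^{9/16})$.

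\smallskip\noindent
$\bullet$ \emph{The drain is negligible.}
For an integer $n\geq1$ let $\phi(s)=\sqrt{n^2+s^2}$. Then $|\phi'|\leq1$, $0\leq\phi''\leq1/n$ and $s\phi'(s)\geq s-n$. Moreover $\phi(-1)\geq\phi(0)$, so
treating a failed attempt as a move only increases the generator applied to $\phi(D)$. When $K<S$, Taylor's formula bounds this generator by
\[
\phi'(D)(K-S-D)+\frac{3N}{2n}(1+|X|)\ \leq\ -D+n+\frac{3N}{2n}(1+|X|).
\]
The martingale part of $\phi(D)$ has bracket at most $3NQ$, so it is $o(Q)$. As $\phi\geq0$, we obtain
$\int_0^tD\leq nt+\frac{3N}{2n}Q+o(Q)$. Since $n$ is arbitrary, $\int_0^tD=o(Q)$.

\smallskip\noindent
$\bullet$ \emph{The clock leaves the boundary.}
By~\eqref{eq:clocklower}, $r_i(t)\geq\int_0^tS-o(Q)\geq Q/9$ for large $t$. So~\eqref{eq:clock} eventually applies.
Similarly $r_0(t)\geq12\int_0^tr_0-o(Q)$, and $Q\leq9r_0$. Thus $r_0(t)\geq11\int_0^tr_0$ for large $t$, which gives
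\begin{equation}
\label{eq:eleven}
\liminf e^{-11t}r_0(t)>0 .
\end{equation}

\smallskip\noindent
$\bullet$ \emph{The rate of growth.}
Call \emph{order} of a function $f$ the infimum of the $a\geq0$ such that $f=O(e^{at})$. The order $\chi$ of $Q$ is finite, by~\eqref{eq:mean},
Markov's inequality and the Borel--Cantelli lemma. The $M_i$ have order at most $9\chi/16$.
By~\eqref{eq:sko} and an integration by parts, a coordinate $y$ whose drift is eventually at most $ay+f$ has order at most the maximum of $a$, $9\chi/16$ and
the order of $f$.

So $D$ has order at most $9\chi/16$. By~\eqref{eq:clock}, $z$ has order at most $\chi'=\max(10,9\chi/16)$. The same bound follows for the gates, whose drifts are
at most $9w+|z|$, and then for the monitors and the counters. By~\eqref{eq:clock}, $r_0$ has order at most $\max(16,\chi')$. So do $S=3r_0+u+v+\Lambda$ and $Q$.
Hence $\chi\leq\max(16,9\chi/16)$, that is, $\chi\leq16$.

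Consequently the $M_i$ and $D$ have order at most $9$, and $z$ and $\Lambda$ have order at most $10$. Solving~\eqref{eq:clock} by variation of constants gives
a real $r_\infty$ and a complex $Z$ such that $r_0-r_\infty e^{16t}$ has order at most $10$ and $z-Ze^{(10+\im)t}$ has order at most $9$.
By~\eqref{eq:eleven}, $r_\infty>0$. So $e^{-16t}|X(t)|$ eventually stays between two positive constants. It remains to show that $Z\neq0$.

\smallskip\noindent
$\bullet$ \emph{The amplitude is not null.}
Let $\zeta=e^{-8t}z$. When the clock coordinates are positive, the generator applied to $|z|^2$ equals $20|z|^2$ plus the sum over all moves of their rate times
$|\Delta z|^2$. This sum is at least $N|X|$. So there is $b>0$ such that, for large $t$,
\[
d|\zeta|^2\geq(4|\zeta|^2+b)\,dt+dm,
\]
where $m$ is the martingale part of $|\zeta|^2$. The jumps of $m$ are $O((1+|\zeta|)e^{-8t})$, and they occur at rate $O(e^{16t})$.
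Put $V(t)=\int_0^t|\zeta|^2$. Then $\langle m\rangle=O(t+V)$, and Lemma~\ref{lem:slln} gives $m=o(t+V)$. Therefore, for large $t$,
\[
V'(t)=|\zeta(t)|^2\geq4V(t)+bt-o(t+V(t))\geq3V(t)+1 .
\]
So $|\zeta|^2$ grows at least like $e^{3t}$, and $z$ has order at least $19/2$. If $Z$ were $0$, this order would be at most $9$. Hence $Z\neq0$.
\end{proof}

\end{document}
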